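\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\points}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cm}{cm}

\title{A Short Smoothed Analysis of the $k$-Means Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the $k$-means method on $n$ points in $\RR^d$ that carry Gaussian noise
of standard deviation $\sigma$. Manthey and R\"oglin bounded its expected
running-time by $\poly(n^{\sqrt k},1/\sigma)$ and by
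$k^{kd}\cdot\poly(n,1/\sigma)$. Arthur, Manthey, and R\"oglin later obtained
$\poly(n,1/\sigma)$ by analyzing six types of iterations separately.

We give a short, self-contained proof of the polynomial bound, and hence of both
earlier bounds. It rests on one property of perturbed point sets: two clusterings
that are nearly fixed points of $k$-means and have nearly the same centers are
unlikely to differ in more than a constant number of points. The price of the
simplification is a polynomial of much higher degree.
\end{abstract}

\section{Introduction}

The $k$-means method, also known as Lloyd's algorithm~\cite{Lloyd}, clusters a
set of points by alternating two operations: each point joins its nearest center,
and each center moves to the mean of its points. On real data it tends to stop
after few rounds. Yet there are instances, even in the plane, on which it needs
exponentially many~\cite{Vattani}.

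Smoothed analysis, due to Spielman and Teng~\cite{ST}, explains such a
discrepancy by showing that bad instances do not survive a little noise. One
perturbs an arbitrary input at random and asks for the expected running-time. For
$k$-means, this expectation is known to be polynomial~\cite{AMR}. The proof is
long, however, and so are the proofs of the weaker bounds that preceded
it~\cite{MR}. Our aim is a proof that takes a few pages and uses only elementary
facts about Gaussians and graphs.

\subsection{$k$-Means Method}

The input consists of points $\points=\{x_1,\ldots,x_n\}\subseteq\RR^d$ and $k$
initial centers. An \emph{iteration} has two steps:
\begin{enumerate}
\item Put each point into the cluster of a nearest center, breaking ties
      arbitrarily.
\item Move each center to the center of mass of its cluster.
\end{enumerate}
As in~\cite{AMR}, a cluster that receives no point is discarded. The method stops
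when an iteration leaves the clusters unchanged. Its progress is measured by the
\emph{potential}, the sum of the squared distances from the points to the centers
of their clusters.

\subsection{Related Work}

Arthur and Vassilvitskii~\cite{AVicp} proved the smoothed bound
$\poly(n^k,1/\sigma)$. Manthey and R\"oglin~\cite{MR} improved it to
$\poly(n^{\sqrt k},1/\sigma)$ and to $k^{kd}\cdot\poly(n,1/\sigma)$. Their proof
bounds the number of points near the bisectors of the centers by a union bound
over all Voronoi partitions. For the first bound, it then treats iterations with
few and with many active clusters separately. A further argument covers $d=1$.

Arthur, Manthey, and R\"oglin~\cite{AMR} showed that the expected number of
iterations is $O(n^{34}k^{34}d^8\log^4(n)/\sigma^6)$. This is the closest earlier
work, and the only proof of a polynomial bound that we know of; see also the
survey~\cite{Survey}. They describe an iteration by a \emph{transition blueprint},
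which is a graph of the reassigned points together with approximate centers. They
estimate how close two centers can get and how far approximate bisectors deviate
from true ones. Then, for $d\ge2$, they analyze five special types of blueprints
and a general one.

\subsection{New Results}

The following theorem is due to Arthur, Manthey, and R\"oglin~\cite{AMR}. What is
new is its proof.

\begin{theorem}
\label{thm:main}
Let $x_1,\ldots,x_n\in\RR^d$ be independent Gaussian vectors with means in
$[0,1]^d$ and standard deviation $\sigma$. Let $T$ be the largest number of
iterations of the $k$-means method on these points, over all choices of initial
centers. Then $\Ex[T]$ is bounded by a polynomial in $n$ and $1/\sigma$ that does
not depend on $k$ or $d$.
\end{theorem}

An iteration takes $O(nkd)$ operations. Thus the two main theorems of Manthey and
R\"oglin~\cite{MR}, who assume $k,d\le n$ throughout, follow at once.

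\begin{corollary}
\label{cor:MR}
For $k,d\le n$, the expected running-time of the $k$-means method on the points of
Theorem~\ref{thm:main} is at most $\poly(n^{\sqrt k},1/\sigma)$, and it is at most
$k^{kd}\cdot\poly(n,1/\sigma)$.
\end{corollary}

Two ideas shorten the proof. First, we do not compare consecutive clusterings. If
the centers hardly move during a block of polynomially many iterations, then two
clusterings of the block differ in at least $150$ points. So it suffices to show
that a difference in $m$ points forces $\Omega(m)$ unlikely coincidences, and the
implied constant may be poor.

Second, this slack lets us treat all graphs of reassigned points alike. We prove
three bounds on the probability of a graph. Each is valid for every graph, and a
linear identity between their exponents shows that one of them is always strong
enough. As a result, we need no list of exceptional types of iterations, no tail
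bound for the distance between centers, and no comparison of bisectors. Nor do we
need the epochs of~\cite{AVicp,MR}, the number of Voronoi partitions, or a
separate proof for $d=1$.

Several ingredients are borrowed, although we prove everything that we use. The
transition graph, the approximate centers of unbalanced clusters, and the guessing
of the other centers come from~\cite{AMR}. Lemma~\ref{lem:cycles} is a compact
version of the spanning tree argument for their general case.
Lemma~\ref{lem:regular} is a variant of \cite[Proposition~5.6]{AVicp}. That close
centers force flat clusters is observed in \cite[Section~3]{MR} and
\cite[Lemma~2.5]{AMR}. The one-coordinate estimate in Lemma~\ref{lem:gauss}(ii),
and the device of giving half of the clusters a fresh random point each, appear in
\cite[Sections~2 and~5]{MR}. Long blocks of iterations, in which many points must
move, are used in \cite[Section~3]{MR} and, for the Hartigan--Wong method,
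in~\cite{MvR}; there they lead to bounds exponential in $kd$.

\subsection{Outline}

Section~\ref{sec:property} states the property of perturbed point sets and reduces
it to the three bounds for a fixed graph. Two of them use the edges of a spanning
forest (Section~\ref{sec:forest}), and the third uses the remaining edges
(Section~\ref{sec:cycles}). Section~\ref{sec:together} derives
Theorem~\ref{thm:main}.

\subsection{Preliminaries}

We assume $n\ge2$. We also assume $\sigma\le1$, since otherwise we can scale the
instance by $1/\sigma$, which keeps the means in $[0,1]^d$ and does not change
$T$. Let $N=nd/\sigma$. All constants hidden in $O(\cdot)$ are absolute.

We refer to points by their indices in $[n]=\{1,\ldots,n\}$. A \emph{clustering}
is a tuple $P=(P_1,\ldots,P_\ell)$ of nonempty sets that partition $[n]$. We write
$\cm(S)=\frac1{|S|}\sum_{e\in S}x_e$. Almost surely, distinct nonempty sets have
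distinct centers of mass, and we assume this throughout.

Let $R=4n\sqrt d$, and let $\calF$ be the event that some point has norm greater
than $R$. A standard Gaussian vector $\xi\in\RR^d$ satisfies
$\Ex[\exp(\norm\xi^2/4)]=2^{d/2}$, so Markov's inequality gives
\begin{equation}
\label{eq:F}
  \Pr[\calF]\le n\Pr\bigl[\norm\xi>3n\sqrt d\bigr]
  \le n\,2^{d/2}\exp(-9n^2d/4)\le n^{-n}.
\end{equation}

We use the standard volume bound for nets: for $0<t\le r$, every subset of a ball
of radius $r$ in $\RR^d$ contains a \emph{$t$-net} of size at most $(3r/t)^d$,
that is, a set with an element within distance $t$ of each point of the subset.

The analysis has one free parameter $\rho\in(0,1]$, which plays the role of the
probability of a single coincidence. It determines two lengths,
\[
  \eps=\frac{\sigma\rho}{2n}
  \qquad\text{and}\qquad
  \eta=\frac{\eps^2}{36nR}.
\]
Note that $6n\eta<\eps<1$ and $1/\eta\le N^{O(1)}\rho^{-2}$.

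\begin{lemma}
\label{lem:gauss}
Let $y\in\RR^d$ be Gaussian with arbitrary mean and covariance $\tau^2I$, where
$\tau\ge\sigma/n$. Let $r\in\RR$, and let $u\in\RR^d$ with $\norm u\ge\eps$. Then
\begin{enumerate}[(i)]
\item $\Pr\bigl[\norm y\le\eps^2\bigr]\le\rho^{2d}$,
\item $\Pr\bigl[\,|\norm y^2-r|\le\eps^2\bigr]\le\rho$,
\item $\Pr\bigl[\,|u\cdot y-r|\le\eps^2\bigr]\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In any orthonormal basis, the coordinates of $y$ are independent and have density
at most $n/(2\sigma)$. In~(i), each coordinate must lie in $[-\eps^2,\eps^2]$,
which has probability at most $n\eps^2/\sigma\le\rho^2$. In~(ii), fix all
coordinates but $y_1$. Then $y_1^2$ must lie in an interval of length $2\eps^2$,
which confines $y_1$ to a set of measure at most $2\sqrt2\,\eps<4\eps$. In~(iii),
the coordinate in direction $u$ must lie in an interval of length at most $2\eps$.
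\end{proof}

\section{A Property of Stable Clusterings}
\label{sec:property}

Let $c=(c_1,\ldots,c_\ell)$ be a tuple of points of $\RR^d$. A clustering
$P=(P_1,\ldots,P_\ell)$ is \emph{stable at $c$} if it assigns every data point to
a nearest one among some distinct centers $a_1,\ldots,a_\ell$, and
\[
  \norm{a_i-c_i}\le\eta
  \quad\text{and}\quad
  \norm{\cm(P_i)-c_i}\le\eta
  \qquad\text{for all $i$.}
\]
In other words, $P$ is produced by an iteration that starts and ends near $c$. Let
$\calE$ be the event that, for some $c$, two clusterings that are stable at $c$
assign at least $150$ points differently.

\begin{lemma}
\label{lem:main}
$\Pr[\calE\wedge\neg\calF]\le N^{O(1)}\rho^5$.
\end{lemma}

The proof is a union bound over the ways in which two clusterings
$P=(P_1,\ldots,P_\ell)$ and $Q=(Q_1,\ldots,Q_\ell)$ can differ. Their
\emph{transition graph} is a directed multigraph whose vertices are the $i$ with
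$P_i\ne Q_i$. Each index $e\in P_i\cap Q_j$ with $i\ne j$ is an edge from $i$
to~$j$. There are no loops and no isolated vertices. Let $\delta_i=|Q_i|-|P_i|$,
which is the in-degree of $i$ minus its out-degree. A vertex $i$ is
\begin{itemize}
\item \emph{small} if $|P_i|\le6d$ and $|Q_i|\le6d$,
\item \emph{special} if it is small or $\delta_i=0$, and \emph{ordinary}
      otherwise.
\end{itemize}
The \emph{pattern} of $(P,Q)$ records the transition graph, the set of small
vertices, and the sets $P_i,Q_i\subseteq[n]$ for each small vertex $i$. It says
nothing about the positions of the points. For a given pattern, let $m$ be the
number of edges and $b$ the number of special vertices. Fix a spanning forest $F$
of the graph, ignoring directions, and let $g$ be the number of edges outside $F$.
The \emph{weight} of the pattern is $w=m+db$.

We call $\points$ \emph{regular} if all points have norm at most $R$ and no
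hyperplane has more than $6d$ points within distance $2n\eps$. A pattern
\emph{occurs} if $\points$ is regular and the pattern belongs to two clusterings
that are stable at a common $c$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemma~\ref{lem:regular} below, it suffices to bound the probability that a
pattern of weight at least $150$ occurs. Let $p$ be the probability that a fixed
pattern occurs. Lemmas~\ref{lem:forest} and~\ref{lem:cycles} will show that
\[
  p\le\rho^{db},\qquad
  p\le\rho^{m-3g-db},\qquad
  p\le N^{O(db)}\rho^{g-8db}.
\]
Since
\[
  26\cdot db+1\cdot(m-3g-db)+3\cdot(g-8db)=m+db=w,
\]
one of the three exponents of $\rho$ is at least $w/30$. Hence
$p\le N^{O(w)}\rho^{w/30}$.

A pattern is described by three numbers from $[n]$ for each edge and at most
$12d+1$ numbers from $[n]$ for each small vertex. So there are $N^{O(w)}$ patterns
of weight $w$, and the probability in question is at most $\sum_{w\ge150}\beta^w$
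for some $\beta=N^{O(1)}\rho^{1/30}$. It is therefore at most
$(2\beta)^{150}=N^{O(1)}\rho^5$: for $\beta\le1/2$ sum the series, and for
$\beta>1/2$ this bound exceeds~$1$.
\end{proof}

\begin{lemma}
\label{lem:regular}
$\Pr[\text{$\points$ is not regular}\wedge\neg\calF]\le N^{O(1)}\rho^5$.
\end{lemma}

\begin{proof}
Fix an $\eps$-net of the unit sphere of size at most $(3/\eps)^d$. Suppose that
$6d+1$ data points $y_0,\ldots,y_{6d}$ of norm at most $R$ lie within distance
$2n\eps$ of a hyperplane. Take $u$ from the net within distance $\eps$ of its unit
normal. Then
\[
  |u\cdot(y_j-y_0)|\le4n\eps+2R\eps\le3R\eps\qquad\text{for $j=1,\ldots,6d$.}
\]
Given $u$, the indices of the points, and the position of $y_0$, these events are
independent, and each has probability at most $3R\eps/\sigma$. The union bound
gives
\[
  n^{6d+1}\,(3/\eps)^d\,(3R\eps/\sigma)^{6d}\le\bigl(N^{O(1)}\rho^5\bigr)^d.
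\]
The exponent $d$ can be dropped because a probability is at most~$1$.
\end{proof}

We now turn the occurrence of a pattern into conditions that involve only the
points named in it. For a vertex $i$, let
\[
  s_i=\sum_{e\text{ enters }i}x_e-\sum_{e\text{ leaves }i}x_e.
\]
For ordinary $i$, let $z_i=s_i/\delta_i$. For special $i$, let
$L_i=\cm(Q_i)-\cm(P_i)$ if $i$ is small, and $L_i=s_i$ otherwise. These vectors
are linear combinations of data points, with coefficients determined by the
pattern. Finally, fix an $\eta$-net $Z$ of the ball of radius $R$ around the
origin with $|Z|\le(3R/\eta)^d$.

\begin{lemma}
\label{lem:conditions}
If a pattern occurs, then one can choose $z_i\in Z$ for its special vertices so
that the following holds.
\begin{enumerate}[(a)]
\item Every special vertex $i$ has $\norm{L_i}\le\eps^2$.
\item If an edge $e$ joins $i$ and $j$, then
      $\bigl|\norm{x_e-z_i}^2-\norm{x_e-z_j}^2\bigr|\le\eps^2$.
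\item If $i\ne j$ are vertices and $i$ is not small, then
      $\norm{z_i-z_j}\ge\eps$.
\item Every ordinary vertex is incident with at least two edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ and $Q$ have the given pattern and be stable at $c$, with centers $a_i$
and $a_i'$, respectively, in the definition of stability. For every vertex $i$,
\[
  \norm{s_i-\delta_ic_i}
  =\bigl\lVert\,|Q_i|(\cm(Q_i)-c_i)-|P_i|(\cm(P_i)-c_i)\bigr\rVert\le2n\eta.
\]
Together with $\norm{\cm(Q_i)-\cm(P_i)}\le2\eta$, this gives~(a). It also gives
$\norm{z_i-c_i}\le2n\eta$ for ordinary~$i$. For special $i$, we obtain the same
bound by choosing $z_i\in Z$ within distance $\eta$ of $\cm(P_i)$. So every $z_i$
is within distance $3n\eta$ of each of $a_i$, $a_i'$, $\cm(P_i)$, and $\cm(Q_i)$.
In particular, $\norm{z_i}\le2R$.

For (b), let $e\in P_i\cap Q_j$. Then $\norm{x_e-a_i}\le\norm{x_e-a_j}$ and
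$\norm{x_e-a_j'}\le\norm{x_e-a_i'}$, so
\begin{equation}
\label{eq:tie}
  \bigl|\norm{x_e-z_i}-\norm{x_e-z_j}\bigr|\le6n\eta.
\end{equation}
Multiplying by $\norm{x_e-z_i}+\norm{x_e-z_j}\le6R$ proves~(b).

For (c), suppose that $\norm{z_i-z_j}<\eps$, and let $H$ be the bisector of $a_i$
and $a_j$. The points of $P_i$ lie in the closed half-space bounded by $H$ that
does not contain $a_j$. Their average distance from $H$ thus equals the distance
of $\cm(P_i)$ from $H$, which is at most
$\norm{\cm(P_i)-a_j}\le\eps+6n\eta\le2\eps$. So each of them is within distance
$2n\eps$ of $H$, and regularity gives $|P_i|\le6d$. Likewise $|Q_i|\le6d$, so $i$
is small.

For (d), suppose that $e$ is the only edge at an ordinary vertex $i$, and let $j$
be its other end. Then $z_i=x_e$, and \eqref{eq:tie} gives
$\norm{z_i-z_j}\le6n\eta<\eps$. This contradicts~(c).
\end{proof}

In the next two sections, we fix a pattern and denote by $p$ the probability that
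it occurs. We bound $p$ by the probability of the conditions in
Lemma~\ref{lem:conditions} under the original Gaussian distribution. In
particular, we never condition on regularity or on the course of the algorithm.

\section{Edges in the Spanning Forest}
\label{sec:forest}

If we reveal the points of the forest from the leaves upwards, then each vertex
other than a root has one fresh random point, namely the edge to its parent. This
gives good bounds when there are many special vertices or few cycles.

\begin{lemma}
\label{lem:forest}
We have $p\le\rho^{db}$ and $p\le\rho^{m-3g-db}$.
\end{lemma}

\begin{proof}
We may assume that the pattern satisfies~(d), as otherwise $p=0$. Root each tree
of $F$, at an ordinary vertex if it has one. Every tree has at least two vertices,
so at least $b/2$ special vertices are not roots.

Call a vertex \emph{inner} if it is ordinary, is not a root, and has an ordinary
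child. Let $h$ be the number of inner vertices. There are $m-g$ non-root vertices.
Each of them is inner, or special, or the parent of a special vertex, or an
ordinary vertex without children. By~(d), a vertex of the last kind is an end of
one of the $g$ edges outside $F$. Hence
\begin{equation}
\label{eq:count}
  m-g\le h+2b+2g.
\end{equation}

For a non-root vertex $j$, let $e(j)$ be the edge of $F$ joining it to its parent.
If $j$ is special, its \emph{test} is the condition $\norm{L_j}\le\eps^2$. If $j$
is inner, we fix an ordinary child $i$, and the test of $j$ is
\[
  \bigl|\norm{x_{e(i)}-z_i}^2-\norm{x_{e(i)}-z_j}^2\bigr|\le\eps^2.
\]
As $i$ and $j$ are ordinary, this involves no choice from $Z$. If the pattern
occurs, then all tests are passed, by (a) and~(b).

Reveal first all points that are not edges of $F$, and then the points $x_{e(j)}$
in order of non-increasing depth of $j$. Any edge of $F$ that appears in the test
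of $j$ is incident with $j$ or with a child of $j$. It is thus $e(j)$ or the
parent edge of a deeper vertex. So when the turn of $j$ comes, $x_{e(j)}$ is the
only unknown point in its test. Condition on all points revealed earlier.

If $j$ is special, the coefficient of $x_{e(j)}$ in $L_j$ has absolute value at
least $1/n$, since $e(j)$ lies in exactly one of $P_j$ and $Q_j$. By
Lemma~\ref{lem:gauss}(i), the test is passed with probability at most $\rho^{2d}$.

If $j$ is inner, then $e(j)$ is not incident with the child $i$, so $x_{e(i)}$ and
$z_i$ are known. The coefficient of $x_{e(j)}$ in $z_j$ is $\pm1/\delta_j$, where
$|\delta_j|\le n$. By Lemma~\ref{lem:gauss}(ii) with $y=z_j-x_{e(i)}$, the test is
passed with probability at most $\rho$.

Multiplying these bounds gives $p\le\rho^{db+h}$. The first claim follows from
$h\ge0$. The second follows from~\eqref{eq:count}, which yields
$db+h\ge db+m-3g-2b\ge m-3g-db$.
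\end{proof}

\section{Edges outside the Spanning Forest}
\label{sec:cycles}

If the $z_i$ were fixed, then (b) and~(c) would confine the reassigned points to
thin slabs. The difficulty is that the $z_i$ depend on these very points. However,
noise that is sent around a cycle of the graph changes none of the sums $s_i$.

\begin{lemma}
\label{lem:cycles}
We have $p\le N^{O(db)}\rho^{g-8db}$.
\end{lemma}

\begin{proof}
There are $|Z|^b\le N^{O(db)}\rho^{-2db}$ ways to choose $z_i\in Z$ for the
special vertices. We fix one and show that (b) and~(c) hold with probability at
most $\rho^{g-6db}$.

Let $f$ range over the $g$ edges outside $F$. Each $f$ closes a cycle with $F$,
which we traverse in the direction of $f$. Define $\chi_f\in\{0,\pm1\}^n$ by
setting $\chi_f(e)=1$ if the cycle uses $e$ forwards, $\chi_f(e)=-1$ if it uses
$e$ backwards, and $\chi_f(e)=0$ otherwise. The positive semidefinite matrix
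$A=\sum_f\chi_f\chi_f^{\mathsf T}$ has trace at most $gm\le n^2$. Thus $I-A/n^2$
is positive semidefinite, too, and we can generate the data points as
\[
  x_e=x_e'+\sum_f\chi_f(e)\,y_f\qquad(e\in[n]).
\]
Here the $y_f\in\RR^d$ are independent centered Gaussians with standard deviation
$\sigma/n$. The family $x'=(x_e')_{e\in[n]}$ is Gaussian, is independent of the
$y_f$, and has the same means as the data points. Its $d$ coordinates are
independent, each with the $n\times n$ covariance matrix $\sigma^2(I-A/n^2)$. The
covariances add up to $\sigma^2I$, as required.

Condition on $x'$. A cycle leaves each vertex as often as it arrives there, so
$y_f$ cancels in every $s_i$. Hence all $z_i$ are now fixed, and we may assume
that they satisfy~(c). Moreover, $f$ lies on no other of the $g$ cycles. So the
points $x_f=x_f'+y_f$ are independent Gaussians with standard deviation
$\sigma/n$.

At most $6db$ edges leave small vertices. Let $f\notin F$ be any other edge, say
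from $i$ to~$j$. Then
\[
  \norm{x_f-z_i}^2-\norm{x_f-z_j}^2=2(z_j-z_i)\cdot x_f+\norm{z_i}^2-\norm{z_j}^2,
\]
and $\norm{z_j-z_i}\ge\eps$ by~(c). By Lemma~\ref{lem:gauss}(iii), the edge $f$
satisfies~(b) with probability at most $\rho$. These events are independent, and
there are at least $g-6db$ of them.
\end{proof}

\section{Putting the Pieces Together}
\label{sec:together}

Consider any run of $k$-means. Let $P^t$, $c^t$, and $\Psi_t$ be the clustering,
the centers, and the potential after iteration $t$. Reassigning points does not
increase the potential, and
\[
  \sum_{e\in S}\norm{x_e-a}^2
  =\sum_{e\in S}\norm{x_e-\cm(S)}^2+|S|\cdot\norm{a-\cm(S)}^2
\]
for every $a\in\RR^d$ and nonempty $S\subseteq[n]$. Taking $a=0$ shows that
$\Psi_1\le nR^2$ unless $\calF$ holds. Taking $a=c_i^{t-1}$ shows that
\begin{equation}
\label{eq:drop}
  \Psi_{t-1}-\Psi_t\ge\norm{c_i^t-c_i^{t-1}}^2
\end{equation}
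for $t\ge2$ and every cluster $i$ that survives iteration $t$.

If $P^t\ne P^{t-1}$, then some cluster gains a point, its center moves, and the
potential drops. So the clusterings before the final iteration are pairwise
distinct. As at most $n$ clusters survive the first iteration, we always have
$T\le n^n+1$.

\begin{lemma}
\label{lem:blocks}
If neither $\calE$ nor $\calF$ holds, then $T\le N^{O(1)}\rho^{-4}$.
\end{lemma}

\begin{proof}
Let $M=n^{300}$. If one clustering is stable at $c$, then every other such
clustering arises from it by reassigning at most $149$ points. Hence at most
$(n^2)^{149}<M$ clusterings are stable at any given $c$.

Omit the first and the last iteration of the run, and cut the rest into blocks of
$M$ consecutive iterations and a shorter remainder. Fewer than $n$ blocks discard
a cluster. Consider any other block, consisting of iterations $t+1,\ldots,t+M$.
Suppose that no center moves by more than $\eta/M$ in any of these iterations.
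Then each center stays within distance $\eta$ of its position in $c^t$. The
centers are also distinct at all times, being centers of mass of distinct sets. So
$P^{t+1},\ldots,P^{t+M}$ are $M$ different clusterings that are stable at $c^t$, a
contradiction.

By~\eqref{eq:drop}, the block therefore lowers the potential by at least
$(\eta/M)^2$. It follows that
\[
  T\le2+M\left(n+\frac{nR^2M^2}{\eta^2}\right)\le N^{O(1)}\rho^{-4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:MR}}

By Lemmas~\ref{lem:main} and~\ref{lem:blocks}, there is a $K=N^{O(1)}$ such that
\[
  \Pr\bigl[T>K\rho^{-4}\wedge\neg\calF\bigr]\le K\rho^5
  \qquad\text{for all $\rho\in(0,1]$.}
\]
We apply this with $\rho=2^{-r}$ for $r=0,1,2,\ldots$ and use~\eqref{eq:F}:
\[
  \Ex[T]\le(n^n+1)\Pr[\calF]+K+\sum_{r\ge0}K16^{r+1}\cdot K32^{-r}
  \le2+K+32K^2.
\]
Thus $\Ex[T]\le(nd/\sigma)^{O(1)}$ for every $d\ge1$. This proves
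Theorem~\ref{thm:main} for $d\le n$, and with it Corollary~\ref{cor:MR}.

It only remains to remove the dependence on $d$ when $d>n$. High dimensions are
known to be easy~\cite{AVslow}, and a direct union bound suffices. Let $\Delta$ be
the least distance between the centers of mass of two distinct nonempty sets. Each
of the at most $4^n$ differences is Gaussian with standard deviation at least
$\sigma/n$, and a ball of radius $t\sqrt d$ has volume at most
$(2\pi\mathrm e)^{d/2}t^d$. Since $d>n\ge2$,
\[
  \Pr\bigl[\Delta\le t\sqrt d\bigr]
  \le\min\bigl\{1,\,4^n(\sqrt{\mathrm e}\,nt/\sigma)^d\bigr\}\le(7nt/\sigma)^3.
\]
Integration gives $\Ex[d/\Delta^2]\le3(7n/\sigma)^2$. Unless $\calF$ holds,
\eqref{eq:drop} yields $T\le2+nR^2/\Delta^2=2+16n^3d/\Delta^2$. Hence
$\Ex[T]=O(n^5/\sigma^2)$ in this case. \qed

\section{Conclusions}

The smoothed bounds of~\cite{MR} and the polynomial smoothed running-time
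of~\cite{AMR} follow from Lemma~\ref{lem:main} and the pigeonhole principle. That
lemma concerns the point set alone, and its proof needs one spanning forest and
three elementary estimates for Gaussians.

We have made no attempt to keep the degree of the polynomial small. The block
length alone is $n^{300}$, so the explicit bound of Arthur, Manthey, and R\"oglin
remains far better. The threshold $150=5\cdot30$ reflects the fact that we extract
only $w/30$ coincidences from a pattern of weight $w$. It would be interesting to
know whether an equally short argument gives a small degree. Another question is
whether an analogue of Lemma~\ref{lem:main} holds for the Hartigan--Wong method,
for which the bound of~\cite{MvR} is exponential in $kd$.

\end{document}
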